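\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\medskip\noindent{\bf Step #1.}\ }

\begin{document}

\title{\bf The Radius of Null Controllability in Multi-objective Control of Anisotropic Quasi-linear Parabolic Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dong, Liu and Zhang proved that a leader and two Nash followers can steer small initial values of a quasi-linear parabolic equation to zero in time $T$. We estimate the largest admissible size $\delta(T)$ of these initial values. We work in their geometric setting, with compactly supported controls, and take dimension $n\ge2$, no lower-order term, zero targets and sufficiently expensive followers. We show that $\delta(T)\ge e^{-C/T}$ for $T\le1$. This order is optimal if the conductivity is bounded in one direction and satisfies a Keller--Osserman growth condition in another, as for $y_t=\Delta y+(y_{x_1}^3)_{x_1}$. We then consider a class of equations that reduce to the heat equation for $y\le1$ and whose conductivity tends to infinity with $y$ in just one direction. In this class, $\delta(T)$ grows at most exponentially if and only if the Keller--Osserman condition holds. Under a convexity and a regularity assumption, the exact rate is then the first Dirichlet eigenvalue of the part of the domain outside the shadow of the leader's region. In particular, the conductivity $\log^\beta y$ gives global null controllability in large time if $1<\beta\le2$, and in no time if $\beta>2$.
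\end{abstract}

\noindent{\bf Key Words}. Quasi-linear parabolic equation, lack of controllability, Stackelberg--Nash strategy, anisotropic diffusion, Keller--Osserman condition

\medskip
\noindent{\bf AMS subject classifications}. 93B05, 93C20, 35K59

\section{Introduction and main results}

Fix $n\ge2$, $\alpha\in(0,1)$ and a bounded smooth domain $\Omega\subset\R^n$. For $T>0$ write $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. For $j=0,1,2$, let $\omega_j\subset\Omega$ be open, and let $\xi_j\in C_0^\infty(\omega_j)$ take values in $[0,1]$ and equal $1$ on a nonempty open set $\tilde\omega_j$. We study the equation
\begin{equation}\label{eq}
\begin{cases}
y_t-\dv\big(a(y,\nabla y)\nabla y\big)=\xi_0u+\xi_1v_1+\xi_2v_2&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0&\text{in }\Omega.
\end{cases}
\end{equation}
Here $u$ is the leader control and $v_1,v_2$ are the follower controls. The matrix $a=(a^{ij})$ is symmetric and of class $C^4$ on $\R\times\R^n$, and $a\ge\rho_0I$ for some $\rho_0>0$. We put $A(s,\zeta)=a(s,\zeta)\zeta$, and denote by $A_s$ and $A_\zeta$ its derivative in $s$ and its Jacobian in $\zeta$.

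Equation \eqref{eq} is the system of Dong, Liu and Zhang \cite{DLZ} without its lower-order term $f$. It describes pure heat conduction in an anisotropic body. The anisotropy may increase with the temperature. In a magnetized plasma, for instance, the conductivity along the field grows like the power $5/2$ of the temperature, while the conductivity across the field stays small \cite{Br}.

We use the H\"older and Sobolev spaces of \cite{LSU}. The subscript in $C_0^{k+\alpha}(\Omega)$ indicates compact support, $\|\cdot\|$ is the norm of $L^2(\Omega)$, and $y^\pm=\max\{\pm y,0\}$. For an open set $V$, $\lambda_1(V)$ is the first eigenvalue of $-\Delta$ in $H_0^1(V)$. A \emph{state} is a solution of \eqref{eq} in $C^{2+\alpha,1+\frac\alpha2}(\overline Q)$, and $B_\rho$ is the open ball of radius $\rho$ about $0$ in $C^{\alpha,\frac\alpha2}(\overline Q)$.

Let $\mathcal B\subset\R^{1+n}$ be a closed ball about the origin on which $A_\zeta\eta\cdot\eta\ge\frac{\rho_0}2|\eta|^2$. By local well-posedness (see \cite[Section 1]{DLZ}), we can fix $\rho_1\in(0,1]$ with the following property. If $T\le1$, $y_0\in C_0^{2+\alpha}(\Omega)$ has norm less than $\rho_1$ and $u,v_1,v_2\in B_{\rho_1}$, then there is a unique state, and $(y,\nabla y)$ stays in $\mathcal B$.

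The costs of the followers are
\[
J_k(v_1,v_2;u)=\frac{\mu_k}2\int_0^T\!\!\int_{\omega_k}v_k^2\,dxdt+\frac{\nu_k}2\int_Q\xi_*y^2\,dxdt,\qquad k=1,2,
\]
with $J_k=+\infty$ unless there is a unique state. Here $\mu_k,\nu_k>0$, the $\nu_k$ are fixed, and $\xi_*\in C^\infty(\overline\Omega)$ equals $1$ on an open set $\omega'$. As in \cite{DLZ}, we assume throughout that $\tilde\omega_0\cap\omega'\ne\emptyset$. A pair $(\bar v_1,\bar v_2)\in(B_{\rho_1})^2$ is a \emph{Nash equilibrium} if each $\bar v_k$ minimizes $J_k$ over $B_{\rho_1}$ when the other two controls are fixed.

\begin{definition}
The radius $\delta(T)\in[0,\infty]$ is the supremum of all $r\ge0$ for which there is $\mu_0=\mu_0(r,T)$ with the following property. If $\mu_1,\mu_2\ge\mu_0$, $y_0\in C_0^{3+\alpha}(\Omega)$ and $|y_0|_{C^{3+\alpha}(\overline\Omega)}\le r$, then some $u\in C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$ admits a Nash equilibrium whose state satisfies $y(\cdot,T)=0$.
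\end{definition}

The theorems of \cite{DLZ} provide an unspecified positive radius. We ask how large it can be, and in particular whether smallness of $y_0$ is needed at all when $f=0$. No bound is imposed on the leader control.

For nonlinear principal parts, local controllability is proved in \cite{Be,LZ,FLTM,KLZ}. For hierarchic controls, see also \cite{AFS,NL}. C\^indea and Lacour \cite{CL} describe the global problem with gradient-dependent diffusion as open, and seek positive results for a class of isotropic equations. The negative results known to us rely on a lower-order term or on a loss of ellipticity. Fast diffusion is treated in \cite{DR}. For the Burgers equation, the minimal control time for data of small size $r$ is of order $1/\log(1/r)$ \cite{FG07}. Reaction terms of size $|y|\log^\beta|y|$ with $\beta>2$ can prevent null controllability \cite{FZ,AT}, and for absorption the exponent $2$ is now known to be sharp \cite{CEM}. We know of no earlier example in which a smooth principal part with $a\ge\rho_0I$ prevents null controllability by itself.

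To state our assumptions, let $K:\R\to[1,\infty)$ be continuous and nondecreasing, with $K=1$ on $(-\infty,1]$, and let $\Lambda\ge1$. The Keller--Osserman condition \cite{Ke,Os} is
\begin{equation}\label{KO}
\int_1^\infty\frac{ds}{s\sqrt{K(s)}}<\infty.
\end{equation}
The first assumption allows the conductivity in the direction $x_1$ to grow with either $y$ or $\nabla y$.
\begin{itemize}
\item[(H1)] For $s\ge0$ and $\zeta\in\R^n$, \ $a^{nn}(s,\zeta)\le\Lambda$ \ and \ $A(s,\zeta)\cdot\zeta\ge\Lambda^{-1}K(\min\{s,|\zeta_1|\})\,\zeta_1^2$.
\end{itemize}

\begin{theorem}\label{th1}
{\rm(1)} There is $C>0$ such that $\delta(T)\ge e^{-C/T}$ for all $T\in(0,1]$.

{\rm(2)} Assume {\rm(H1)} and \eqref{KO}. There are $c,T_0>0$ such that, for every $T\le T_0$, some $y_0\in C_0^{3+\alpha}(\Omega)$ of norm at most $e^{-c/T}$ has no state with $y(\cdot,T)=0$, whatever the three controls are. In particular, $\delta(T)\le e^{-c/T}$ for $T\le T_0$.
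\end{theorem}

Part (2) applies to the strongly monotone equation $y_t=\Delta y+(y_{x_1}^3)_{x_1}$. It also applies to $a=\operatorname{diag}\big(\log^\beta(e+\zeta_1^2),1,\dots,1\big)$ with $\beta>2$. Each of these equations is a counterexample for every domain and every choice of the cutoff functions.

For large times we consider a narrower class, in which we can show that \eqref{KO} is the exact threshold.
\begin{itemize}
\item[(H2)] $K(s)\to\infty$ as $s\to\infty$, $a(s,\zeta)=I$ for $s\le1$, and
\[
\Lambda^{-1}\big(|\eta|^2+K(s)\eta_1^2\big)\le a(s,\zeta)\eta\cdot\eta\le\Lambda\big(|\eta|^2+K(s)\eta_1^2\big)\quad\text{for all }s,\zeta,\eta.
\]
Moreover, for each $R$ there is $C_R>0$ such that $A_\zeta\eta\cdot\eta\ge C_R^{-1}|\eta|^2$, $|A_\zeta|\le C_R$ and $|A_s|\le C_R(1+|\zeta|)$ whenever $|s|\le R$.
\end{itemize}
Condition (H2) implies (H1), and it guarantees a unique state for controls of any size. Let $G\subset\R^{n-1}$ be the projection of $\{\xi_0>0\}$ along the $x_1$-axis, and set
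\[
U=\Omega\setminus(\R\times\overline G).
\]
This is the part of $\Omega$ outside the shadow of the leader's region. It is nonempty because $\xi_0$ has compact support.

\begin{theorem}\label{th2}
Assume {\rm(H2)}.

{\rm(1)} If \eqref{KO} fails, then $T^{-1}\log\delta(T)\to\infty$ as $T\to\infty$. If in addition $\int_1^\infty\frac{ds}{sK(s)}<\infty$, then $\delta(T)=\infty$ for all large $T$.

{\rm(2)} If \eqref{KO} holds, then for every $T>0$ some $y_0\in C_0^\infty(\Omega)$ cannot be steered to zero at time $T$ by any three controls. Moreover,
\[
\lambda_1(\Omega)\le\liminf_{T\to\infty}\frac{\log\delta(T)}T\le\limsup_{T\to\infty}\frac{\log\delta(T)}T\le\lambda_1(U).
\]
If, in addition, every line parallel to the $x_1$-axis meets $\Omega$ in a connected set and $G$ has Lipschitz boundary, then
\[
\lim_{T\to\infty}\frac{\log\delta(T)}T=\lambda_1(U).
\]
\end{theorem}

The last two hypotheses hold if $\Omega$ and $\{\xi_0>0\}$ are convex. The model for (H2) is
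\[
y_t=\Delta y+\big(b(y)y_{x_1}\big)_{x_1},
\]
where $b$ is smooth and nondecreasing, $b(s)=0$ for $s\le1$, and $b(s)=\log^\beta s$ for large $s$. It is globally null controllable in large time if $1<\beta\le2$, and in no time if $\beta>2$. Thus adding diffusion can destroy controllability.

The mechanism is simple. Fast conduction carries heat along segments parallel to the $x_1$-axis to the boundary, where it is lost. In the other directions this acts as an absorption $yK(y)$. Under \eqref{KO}, heat therefore leaves the shadow at a bounded rate, however large the control is, and a cold initial value in $U$ has to decay by itself.

That anisotropy can act like absorption is known from the localization results of Antontsev and Shmarev \cite{AS}. The plan of first giving the state a sign and then letting it decay is due to Le Balc'h \cite{LB}, for semilinear equations. We carry out the first stage with a variant of Moser's logarithmic estimate \cite{Mo}, which needs no control on derivatives of the coefficients. Theorem \ref{th1}(1) is proved by standard methods \cite{FI,Ba,AFS,DLZ}, keeping track of $T$.

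Our counterexamples need $n\ge2$ and unbounded anisotropic conductivity. We do not decide the one-dimensional, bounded or isotropic cases. Nor do we decide whether $\delta(T)$ is finite under (H2) when $\int_1^\infty ds/(sK(s))=\infty$.

Section 2 proves bounds that do not depend on the controls. Section 3 shows where a large leader control does deliver heat. Section 4 constructs the Nash equilibria, and Section 5 proves the two theorems.

\section{Estimates independent of the controls}

In this section we assume (H1) and consider solutions $y\in C^{2,1}(\overline Q)$ of
\begin{equation}\label{eqh}
y_t-\dv A(y,\nabla y)=h\quad\text{in }Q,\qquad y=0\quad\text{on }\Sigma.
\end{equation}
We write $w=y^+$ and $a=a(y,\nabla y)$. Constants do not depend on $y$, $h$ or $T$. The first lemma converts conduction into absorption.

\begin{lemma}\label{poinc}
There is $c_0\in(0,1]$ such that, at each time and for every continuous $\chi$ on $\R^n$ independent of $x_1$,
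\[
\int_\Omega\chi^2a\nabla w\cdot\nabla w\,dx\ge c_0\int_\Omega\chi^2K(c_0w)w^2\,dx.
\]
\end{lemma}

\begin{proof}
Put $\ell=\max\{1,\operatorname{diam}\Omega\}$. Let $I$ be a maximal segment of $\Omega$ parallel to the $x_1$-axis, and suppose that $m=\sup_Iy>0$. Since $y$ vanishes at the ends of $I$, the integral of $|y_{x_1}|$ over $I\cap\{y\ge m/2\}$ is at least $m/2$. The points where $|y_{x_1}|<m/(4\ell)$ contribute at most $m/4$. On the remaining set, the integral of $y_{x_1}^2$ is at least $m^2/(16\ell)$, by the Cauchy--Schwarz inequality. Hence
\[
\int_Ia\nabla w\cdot\nabla w\,dx_1\ge\frac{m^2}{16\Lambda\ell}K\Big(\frac m{4\ell}\Big)\ge\frac1{16\Lambda\ell^2}\int_IK\Big(\frac w{4\ell}\Big)w^2\,dx_1.
\]
Multiply by $\chi^2$, which is constant on $I$, and integrate over all segments. This gives the claim with $c_0=1/(16\Lambda\ell^2)$.
\end{proof}

Call a Lipschitz function $d:\R^n\to[0,\infty)$ \emph{admissible} if it is independent of $x_1$ and $a(s,\zeta)\nabla d\cdot\nabla d\le\Lambda$ a.e., for all $s\ge0$ and $\zeta\in\R^n$. Put $\Omega_\sigma=\{x\in\Omega:d(x)>\sigma\}$ for $\sigma\ge0$.

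\begin{proposition}\label{univ}
Assume \eqref{KO}, and let $d$ be admissible and $\sigma>0$. If $y(\cdot,0)\le0$, and $h\le2$ in $\Omega_0\times(0,T)$, then
\[
\sup_{0\le t\le T}\int_{\Omega_\sigma}w^2dx+\int_0^T\!\!\int_{\Omega_\sigma}|\nabla w|^2dxdt\le C_\sigma T.
\]
\end{proposition}

\begin{proof}
Replacing $K(s)$ by $\min\{K(s),s\}$ for $s\ge1$ preserves (H1) and \eqref{KO}. So we may assume that $K(s)\le s$ for $s\ge1$. Define $\epsilon>0$ by $16\Lambda\epsilon^2=c_0$. By \eqref{KO}, the function
\[
[0,1]\ni\tau\longmapsto\int_0^\tau\frac{dz}{\epsilon z\sqrt{K(z^{-1/2})}}
\]
is finite. Let $X$ be its inverse, extended by the value $1$ to $[0,\infty)$. Then $X$ is nondecreasing, $X(0)=0$, $X>0$ on $(0,\infty)$, and $X'^2\le\epsilon^2X^2K(X^{-1/2})$. In particular, $X$ is Lipschitz.

Put $\chi=X(d)$. Considering separately the cases $c_0w\ge\chi^{-1/2}$ and $c_0w<\chi^{-1/2}$, we find
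\[
X'(d)^2w^2\le\epsilon^2\chi^2K(c_0w)w^2+\epsilon^2c_0^{-2}.
\]
Now multiply \eqref{eqh} by $\chi^2w$, and write $\mathcal D=\int_\Omega\chi^2a\nabla w\cdot\nabla w\,dx$. The Cauchy--Schwarz inequality for the form $a$ and Lemma \ref{poinc} give
\begin{align*}
\frac12\frac d{dt}\int_\Omega\chi^2w^2dx+\mathcal D
&\le\frac{\mathcal D}2+2\Lambda\int_\Omega X'(d)^2w^2dx+2\int_\Omega\chi^2w\,dx\\
&\le\frac{\mathcal D}2+\frac{c_0}4\int_\Omega\chi^2K(c_0w)w^2dx+C\le\frac{3\mathcal D}4+C.
\end{align*}
Integrate in time, and use $a\ge\rho_0I$ and $\chi\ge X(\sigma)$ in $\Omega_\sigma$.
\end{proof}

For short times this bound improves to an exponentially small one. We use an exponential weight as in \cite{Da}, followed by Moser's iteration.

\begin{proposition}\label{gauss}
In Proposition \ref{univ}, suppose also that $T\le1$ and $h=0$ in $\Omega_0\times(0,T)$. Then
\[
y\le C_\sigma e^{-\sigma^2/(8\Lambda T)}\quad\text{in }\Omega_{4\sigma}\times[0,T].
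\]
\end{proposition}

\begin{proof}
Let $m\ge2$, $z=w^{m/2}$ and $\chi=X(d)$, where $X$ is now any continuous, piecewise $C^1$ function with $X(0)=0$. Multiplying \eqref{eqh} by $m\chi^2w^{m-1}$ gives
\[
\frac d{dt}\int_\Omega\chi^2z^2dx+\frac{4(m-1)}m\int_\Omega\chi^2a\nabla z\cdot\nabla z\,dx=-4\int_\Omega\chi z\,a\nabla z\cdot\nabla\chi\,dx.
\]
Therefore
\begin{equation}\label{cacc}
\frac d{dt}\int_\Omega\chi^2z^2dx+\rho_0\int_\Omega\chi^2|\nabla z|^2dx\le4\Lambda\int_\Omega X'(d)^2z^2dx.
\end{equation}

First take $m=2$, $k=\sigma/(4\Lambda T)$ and $X(\tau)=\min\{1,(\tau/\sigma-1)^+\}e^{k(\tau-2\sigma)^+}$. Then $X'^2\le k^2X^2+\sigma^{-2}\mathbf 1_{(\sigma,2\sigma)}$. Proposition \ref{univ} and Gronwall's inequality yield
\begin{equation}\label{davies}
\sup_{0\le t\le T}\int_{\Omega_{3\sigma}}w^2dx\le Ce^{4\Lambda k^2T-2k\sigma}=Ce^{-\sigma^2/(4\Lambda T)}.
\end{equation}

Next, for $j\ge0$, put $m_j=2(1+2/n)^j$, $\sigma_j=(4-2^{-j})\sigma$ and $Q_j=\Omega_{\sigma_j}\times(0,T)$. Use \eqref{cacc} with $m=m_j$ and with $X$ rising linearly from $0$ to $1$ on $[\sigma_j,\sigma_{j+1}]$. Since $\chi z$ vanishes on $\Sigma$ and at $t=0$, the parabolic Sobolev inequality gives
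\[
|\chi z|^2_{L^{2+4/n}(Q)}\le C\Big(\sup_t\|\chi z\|^2+|\nabla(\chi z)|^2_{L^2(Q)}\Big)\le C4^j\int_{Q_j}z^2dxdt.
\]
Hence $|w|_{L^{m_{j+1}}(Q_{j+1})}\le(C4^j)^{1/m_j}|w|_{L^{m_j}(Q_j)}$. The product of these factors converges, so $w\le C|w|_{L^2(Q_0)}$ in $\Omega_{4\sigma}\times[0,T]$. Now apply \eqref{davies}.
\end{proof}

\section{Spreading of heat under large leader controls}

In this section we assume (H2). The maximum principle and \cite[Chapter V, Theorem 6.1]{LSU} give the following fact. If $y_0\in C_0^{2+\alpha}(\Omega)$ and $h\in C^{\alpha,\frac\alpha2}(\overline Q)$ vanishes on $\Sigma$, then \eqref{eqh} has a unique solution in $C^{2+\alpha,1+\frac\alpha2}(\overline Q)$ with initial value $y_0$. Its norm is bounded in terms of $T$ and the norms of $y_0$ and $h$.

Let $S$ be the union of the maximal segments of $\Omega$ that are parallel to the $x_1$-axis and meet $\{\xi_0>0\}$. The next result shows that a large control always heats $S$, and that it heats all of $\Omega$ when \eqref{KO} fails.

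\begin{proposition}\label{heat}
Fix $T>0$, and fix $\vartheta\in C^\infty(\R)$ positive on $(0,T)$ and zero elsewhere, with $\int\vartheta\,dt\le1$. Let $1\le r_j\le N_j$ satisfy
\[
\sup_j\int_{r_j}^{N_j}\frac{ds}{sK(s)}<\infty.
\]
Let $y_j\in C^{2,1}(\overline Q)$ solve \eqref{eqh} with $h=N_j\vartheta(t)\xi_0(x)$ and $|y_j(\cdot,0)|\le r_j$. Put $E_j=\{(x,t)\in Q:y_j\le0\}$. Then $-r_j\le y_j\le2N_j$, and the following hold.
\begin{itemize}
\item[\rm(a)] If $\displaystyle\int_{r_j}^{N_j}\frac{ds}{s\sqrt{K(s)}}\to\infty$, then $|E_j|\to0$.
\item[\rm(b)] If $N_j/r_j\to\infty$, then $|E_j\cap(S\times(0,T))|\to0$.
\end{itemize}
\end{proposition}

Since the solutions $y_j$ are arbitrary, the convergence is uniform over all initial values bounded by $r_j$.

\begin{proof}
We omit the index $j$, on which no constant depends. The bounds $-r\le y\le r+N\le 2N$ follow from the maximum principle.

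\step1 For $s\ge-r$ set
\[
P(s)=r+\int_{-r}^sK(\tau)\,d\tau,\qquad H(s)=\int_{-r}^s\frac{d\tau}{P(\tau)}.
\]
Then $P\ge r$, $P(0)=2r$, and $\frac s2K(\frac s2)\le P(s)\le3sK(s)$ for $s\ge r$. In particular,
\[
0\le H(y)\le H(2N)\le3+2\int_r^N\frac{ds}{sK(s)}\le C.
\]
Let $\chi\in C_0^\infty(\Omega)$, and multiply \eqref{eqh} by $\chi^2/P(y)$. With $K$ and $P$ evaluated at $y$, we get
\[
\frac d{dt}\int_\Omega\chi^2H(y)\,dx=\int_\Omega\Big(\frac{\chi^2K}{P^2}a\nabla y\cdot\nabla y-\frac{2\chi}Pa\nabla y\cdot\nabla\chi+\frac{N\vartheta\xi_0\chi^2}P\Big)dx.
\]
The modulus of the middle term is at most half of the first term plus $2K^{-1}a\nabla\chi\cdot\nabla\chi$. By (H2), the latter quantity is at most $4\Lambda|\nabla\chi|^2$. Integrating in time and using (H2) again, we obtain
\begin{equation}\label{log}
\int_Q\chi^2\Big(\frac{K|\nabla y|^2}{P^2}+\frac{K^2y_{x_1}^2}{P^2}+\frac{N\vartheta\xi_0}P\Big)dxdt\le C_\chi.
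\end{equation}
Below, $I$ is an arbitrary compact subinterval of $(0,T)$.

\step2 To prove (a), let $z=\big(\int_y^N\sqrt{K(s)}\,P(s)^{-1}ds\big)^+$. Since $P'=K$, the Cauchy--Schwarz inequality gives $z^2\le2N/P(y)$. Also $|\nabla z|^2\le K|\nabla y|^2/P^2$. Let $\Omega'\Subset\Omega$ be a smooth connected open set containing $\tilde\omega_0$. By Poincar\'e's inequality and \eqref{log},
\[
\int_I\int_{\Omega'}z^2dxdt\le C\int_I\Big(\int_{\Omega'}|\nabla z|^2dx+\int_{\tilde\omega_0}z^2dx\Big)dt\le C.
\]
On $E$ we have $z\ge\frac13\int_r^Nds/(s\sqrt{K(s)})$, which tends to infinity. Thus $|E\cap(\Omega'\times I)|\to0$. Such sets $\Omega'\times I$ exhaust $Q$, and (a) follows.

\step3 To prove (b), let $z=\big(\log(N/P(y))\big)^+$. Then $z^2\le N/P(y)$ and $|z_{x_1}|\le K|y_{x_1}|/P$. Each point of $S$ lies in an open cylinder $I_1\times B'\Subset\Omega$, with $I_1$ an interval and $B'\subset\R^{n-1}$ a ball, such that $\xi_0\ge c>0$ on $I_2\times B'$ for some nonempty open interval $I_2\subset I_1$. By Poincar\'e's inequality in $x_1$ and \eqref{log}, $z$ is bounded in $L^2(I_1\times B'\times I)$. On $E$ we have $z\ge\log(N/(2r))\to\infty$. Hence $|E\cap(I_1\times B'\times I)|\to0$. Finitely many such cylinders cover any compact subset of $S$, and (b) follows.
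\end{proof}

We also need to know how the state decays after the control is switched off.

\begin{lemma}\label{cool}
There are $c_1,C>0$ such that every solution of \eqref{eqh} with $h=0$ has the following properties.
\begin{itemize}
\item[\rm(a)] If $y(\cdot,0)\le2N$ and $0<m\le N$, then $\|y^+(t)\|\le m/c_1$ whenever $c_1t\ge\int_m^N\frac{ds}{sK(s)}$.
\item[\rm(b)] $|y(t+1)|_{L^\infty(\Omega)}\le C\|y(t)\|$.
\item[\rm(c)] If $\|y(0)\|\le M$ and $\epsilon>0$, then $|y(t)|_{C^2(\overline\Omega)}\le\epsilon$ after a time depending only on $M$ and $\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\mathcal E=\|y^+(t)\|$. The set where $y^+\ge\mathcal E/\sqrt{2|\Omega|}$ carries at least half of $\mathcal E^2$. Lemma \ref{poinc} with $\chi=1$ therefore gives $\mathcal E'\le-c_1\mathcal EK(c_1\mathcal E)$ while $\mathcal E>0$, where $c_1=\frac{c_0}2\min\{1,|\Omega|^{-1/2}\}$. Since $c_1\mathcal E(0)\le N$, integration proves (a).

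Part (b) is Nash's estimate \cite{Na} for the linear Dirichlet problem with coefficients $a(y,\nabla y)$. Its constant depends only on $n$ and $\rho_0$.

Finally, $\|y(t)\|\le Me^{-\rho_0\lambda_1(\Omega)t}$. By (b), $|y|<1$ after a time depending only on $M$. From then on $y$ solves the heat equation, whose smoothing property gives (c).
\end{proof}

\section{Null controllability of the optimality system}

Fix $q>(n+2)/(1-\alpha)$. Then $W=W_q^{2,1}(Q)$ embeds in $C^{1+\alpha,\frac{1+\alpha}2}(\overline Q)$. For $T\le1$, this embedding and the Sobolev embeddings used below have norm at most $C/T$, as one sees by repeated reflection in time. The constants in the $L^m$ estimates for linear parabolic equations \cite[Chapter IV]{LSU} are uniform for $T\le1$.

Put $\kappa=\sum_{k=1}^2\nu_k\mu_k^{-1}\xi_k^2$. The optimality system of the followers is (compare \cite[Section 2]{DLZ})
\begin{equation}\label{opt}
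\begin{cases}
y_t-\dv A(y,\nabla y)=\xi_0u+\kappa p&\text{in }Q,\\
-p_t-\dv\big(A_\zeta(y,\nabla y)^\top\nabla p\big)+A_s(y,\nabla y)\cdot\nabla p=-\xi_*y&\text{in }Q,\\
y=p=0&\text{on }\Sigma,\\
y(\cdot,0)=y_0,\quad p(\cdot,T)=0&\text{in }\Omega.
\end{cases}
\end{equation}
Suppose that $(y,p,u)\in W^3$ solves \eqref{opt}, that $y_0\in C_0^{3+\alpha}(\Omega)$, and that $A_\zeta(y,\nabla y)$ is positive definite. Then linear Schauder theory shows that $y$ is a state for the follower controls $\bar v_k=\nu_k\mu_k^{-1}\xi_kp$.

\begin{lemma}\label{nash}
In this situation, suppose that $|p|_W\le M$. Suppose also that every pair in $(B_{\rho_1})^2$ has a unique state, and that these states and their gradients take values in a compact convex set $\mathcal K\subset\R^{1+n}$ on which $A_\zeta$ is positive definite. If $\mu_1,\mu_2\ge\mu_0(M,\mathcal K,T)$, then $(\bar v_1,\bar v_2)$ is a Nash equilibrium. It is the only one, up to the values of $v_k$ outside $\omega_k$.
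\end{lemma}

\begin{proof}
Consider any pair $(v_1,v_2)\in(B_{\rho_1})^2$, with state $\tilde y$. Let $\tilde p\in W$ solve the backward problem in \eqref{opt} for $\tilde y$. Let $v_1+g\in B_{\rho_1}$, and let $\tilde y+z$ be the state of $(v_1+g,v_2)$. The energy estimate gives
\[
|z|_{L^2(0,T;H^1_0(\Omega))}\le C|\xi_1g|_{L^2(Q)}.
\]
By Taylor's formula, $z_t-\dv(A_\zeta\nabla z+A_sz+\mathcal R)=\xi_1g$, with coefficients evaluated at $(\tilde y,\nabla\tilde y)$ and $|\mathcal R|\le C(z^2+|\nabla z|^2)$. Testing with $\tilde p$ shows that $J_1(v_1+g,v_2;u)-J_1(v_1,v_2;u)$ equals
\begin{equation}\label{taylor}
\int_0^T\!\!\int_{\omega_1}\Big((\mu_1v_1-\nu_1\xi_1\tilde p)g+\frac{\mu_1}2g^2\Big)dxdt+\nu_1\int_Q\Big(\mathcal R\cdot\nabla\tilde p+\frac12\xi_*z^2\Big)dxdt.
\end{equation}
For large $\mu_k$ we have $\bar v_k\in B_{\rho_1}$. At this pair $\tilde p=p$, so \eqref{taylor} is at least $(\mu_1/2-C)\int_0^T\!\int_{\omega_1}g^2dxdt\ge0$. The second follower is treated in the same way.

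If $(v_1,v_2)$ is any Nash equilibrium, then \eqref{taylor} with small $g$, and its analogue for $J_2$, give $v_k=\nu_k\mu_k^{-1}\xi_k\tilde p$ in $\omega_k\times(0,T)$. Since $\nabla p$ is bounded, the energy estimates for $\tilde p-p$ and $\tilde y-y$ yield
\[
|\tilde p-p|_{L^2(Q)}\le C|\tilde y-y|_{L^2(0,T;H^1_0(\Omega))}\le C|\kappa|_{L^\infty(\Omega)}|\tilde p-p|_{L^2(Q)}.
\]
Thus $\tilde p=p$ for large $\mu_k$.
\end{proof}

Let $L=\sum_{i,j}a^{ij}(0,0)\partial_{x_i}\partial_{x_j}$. We use the Carleman estimate of Fursikov and Imanuvilov \cite{FI} in the form below. It is \cite[Lemma 1.3]{FG06} after a linear change of variables, with the second large parameter fixed.

\begin{lemma}\label{carl}
Let $\mathcal O\Subset\Omega$ be open and nonempty, and let $\varepsilon>0$. There are $\gamma\in C^2(\overline\Omega)$ with $1\le\gamma\le1+\varepsilon$, and $s_0,C\ge1$, such that the following holds. If $T\le1$, $s_1\ge s_0$, $\tau=s_1/t+s_1/(T-t)$, and $z\in C^\infty(\overline Q)$ vanishes on $\Sigma$, then
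\begin{align*}
\mathcal I(z)&:=\int_Qe^{-2\tau\gamma}\big(\tau^{-1}(z_t^2+|Lz|^2)+\tau|\nabla z|^2+\tau^3z^2\big)dxdt\\
&\le C\int_Qe^{-2\tau\gamma}\big(|z_t\pm Lz|^2+\mathbf 1_{\mathcal O}\tau^3z^2\big)dxdt.
\end{align*}
\end{lemma}

\begin{proposition}\label{local}
There are $\kappa_0,C_1>0$ with the following property. Let $T\le1$ and $|\kappa|\le\kappa_0$. Let $y_0\in C^2(\overline\Omega)$ vanish on $\partial\Omega$, with $|y_0|_{C^2(\overline\Omega)}\le e^{-C_1/T}$. Then \eqref{opt} has a solution $(y,p,u)\in W^3$, depending continuously on $y_0$, such that
\[
y(\cdot,T)=0,\qquad u(\cdot,0)=0,\qquad|(y,p,u)|_W\le e^{C_1/T}|y_0|_{C^2(\overline\Omega)}.
\]
\end{proposition}

\begin{proof}
We prove an observability inequality, deduce a linear result by duality, and conclude by contraction. Take $\varepsilon=1/(2n+13)$ and $\kappa_0\le1$. Constants are independent of $T$ and $\kappa$.

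\step1 Let $\varphi,\psi\in C^\infty(\overline Q)$ vanish on $\Sigma$, with $\psi(\cdot,0)=0$, and put
\[
R_1=-\varphi_t-L\varphi+\xi_*\psi,\qquad R_2=\psi_t-L\psi-\kappa\varphi.
\]
Choose $\mathcal O\Subset\tilde\omega_0\cap\omega'$ and $0\le\chi\in C_0^\infty(\tilde\omega_0\cap\omega')$ with $\chi=1$ on $\mathcal O$. Put $\Gamma=\chi e^{-2\tau\gamma}\tau^3$. Since $\xi_*=\xi_0=1$ on the support of $\chi$ and $|\tau'|\le\tau^2$,
\begin{align*}
\int_Q\Gamma\psi^2dxdt&=\int_Q\big(\Gamma\psi R_1+\varphi(L-\partial_t)(\Gamma\psi)\big)dxdt\\
&\le C\,\mathcal I(\psi)^{1/2}\Big(\int_Qe^{-2\tau\gamma}\tau^7(R_1^2+\xi_0^2\varphi^2)\,dxdt\Big)^{1/2}.
\end{align*}
Apply Lemma \ref{carl} to $\varphi$ and $\psi$. Fix $s_1$, independently of $T$, large enough to absorb the coupling terms. Using the last estimate for the local term in $\psi$, we get
\begin{equation}\label{coupled}
\int_Qe^{-2(1+\varepsilon)\tau}(\varphi^2+\psi^2)\,dxdt\le C\int_Qe^{-2(1-\varepsilon)\tau}(R_1^2+R_2^2+\xi_0^2\varphi^2)\,dxdt\le C\mathcal N^2,
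\end{equation}
where
\[
\theta=e^{s_1/(T-t)},\qquad\mathcal N^2=\int_Q\theta^{-2+2\varepsilon}(R_1^2+R_2^2+t\xi_0^2\varphi^2)\,dxdt.
\]

By \eqref{coupled}, $\theta^{-1-\varepsilon}(\varphi,\psi)$ has norm at most $e^{C/T}\mathcal N$ in $L^2(\Omega\times(T/2,T))$. In particular, $\|\varphi(t_1)\|\le e^{C/T}\mathcal N$ for some $t_1\in(T/2,3T/4)$. The energy estimates on $(0,t_1)$ give
\[
\sup_{t\le t_1}\|\varphi\|\le e^{C/T}\mathcal N+C\sup_{t\le t_1}\|\psi\|,\qquad\sup_{t\le t_1}\|\psi\|\le e^{C/T}\mathcal N+\kappa_0\sup_{t\le t_1}\|\varphi\|.
\]
For small $\kappa_0$ we conclude that
\begin{equation}\label{obs}
\|\varphi(0)\|+|\theta^{-1-\varepsilon}(\varphi,\psi)|_{L^2(Q)}\le e^{C/T}\mathcal N.
\end{equation}

\step2 Let $g_1,g_2$ be such that $M:=|y_0|_{C^2(\overline\Omega)}+|\theta^{1+\varepsilon}(g_1,g_2)|_{L^q(Q)}<\infty$. Complete the space of pairs in Step 1 for the Hilbert norm $\mathcal N$. By \eqref{obs}, the functional
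\[
(\tilde\varphi,\tilde\psi)\longmapsto\int_Q(g_1\tilde\varphi+g_2\tilde\psi)\,dxdt+\int_\Omega y_0\tilde\varphi(0)\,dx
\]
is represented by a pair $(\varphi,\psi)$ of norm at most $e^{C/T}M$. Set $(y,p,u)=\theta^{-2+2\varepsilon}(R_1,R_2,-t\xi_0\varphi)$. The representation identity says that, in the sense of transposition,
\begin{equation}\label{lin}
y_t-Ly=\xi_0u+\kappa p+g_1,\qquad-p_t-Lp=-\xi_*y+g_2,
\end{equation}
with zero values on $\Sigma$, $y(0)=y_0$ and $y(T)=p(T)=0$. By the $L^2$ theory, $y,p\in W_2^{2,1}(Q)$. Also $\varphi,\psi\in W_2^{2,1}(\Omega\times(0,T'))$ for $T'<T$, with zero lateral values and $\psi(0)=0$.

To improve the regularity, put
\[
Z_j=\theta^{-j\varepsilon}\big(\theta^{1-3\varepsilon}y,\ \theta^{1-3\varepsilon}p,\ \theta^{-1-\varepsilon}\varphi,\ \theta^{-1-\varepsilon}\psi\big).
\]
Then $|Z_0|_{L^2(Q)}\le e^{C/T}M$. Note that
\[
\theta^{1-3\varepsilon}u=-t\xi_0\theta^{-1-\varepsilon}\varphi,\qquad\theta^{-1-\varepsilon}(R_1,R_2)=\theta^{1-3\varepsilon}(y,p),\qquad(T-t)^{-2}\theta^{-\varepsilon}\le C.
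\]
Hence each component of $Z_j$, $j\ge1$, solves a forward or backward equation for $L$ whose right side is bounded by $C|Z_{j-1}|+\theta^{1+\varepsilon}(|g_1|+|g_2|)$. The two forward components have initial values of $C^2$ norm at most $e^{C/T}M$. For the two backward components, we first insert a time cutoff that vanishes near $T$ and has derivative at most $C/(T-t)$. This preserves the bound on the right side, and we let the cutoff tend to $1$. It follows that, for $2\le m\le q$,
\[
|Z_j|_{W_m^{2,1}(Q)}\le C|Z_{j-1}|_{L^m(Q)}+e^{C/T}M.
\]
The Sobolev embedding lets us lower $1/m$ from $1/2$ to $1/q$ in $n+2$ equal steps. Thus $|Z_{n+3}|_W\le e^{C/T}M$. Put $\hat\rho=\theta^{1-(n+6)\varepsilon}$, so that $\hat\rho^2=\theta^{1+\varepsilon}$. We have constructed a linear solution operator for \eqref{lin} with $y(T)=0$, $u(0)=0$ and
\begin{equation}\label{linest}
|\hat\rho(y,p,u)|_W\le e^{C/T}\big(|y_0|_{C^2(\overline\Omega)}+|\hat\rho^2(g_1,g_2)|_{L^q(Q)}\big).
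\end{equation}

\step3 System \eqref{opt} is \eqref{lin} with
\[
g_1=\dv A(y,\nabla y)-Ly,\qquad g_2=\dv(A_\zeta^\top\nabla p)-A_s\cdot\nabla p-Lp.
\]
We have $A_\zeta(0,0)=a(0,0)$ and $A_s(0,0)=0$. So $g_1$ and $g_2$ are finite sums of terms $b(y,\nabla y)\,z_1z_2$ with $b\in C^1$, where $z_i$ is a spatial derivative of $y$ or $p$ of order at most $i$. On the ball $|\hat\rho(y,p)|_W\le R\le T$, the map $\hat\rho(y,p)\mapsto\hat\rho^2(g_1,g_2)\in L^q(Q)^2$ therefore has Lipschitz constant at most $CR/T$, and it vanishes at $0$.

Take $R=e^{-C'/T}$ with $C'$ large. By \eqref{linest}, composing this map with the solution operator gives a contraction of the ball, provided that $|y_0|_{C^2(\overline\Omega)}\le e^{-C_1/T}$ with $C_1$ large. Its fixed point has all the stated properties.
\end{proof}

Under (H2), a leader control designed without the followers can be joined to this local construction.

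\begin{proposition}\label{glue}
Assume {\rm(H2)}. For each $M>0$ there is $T_M>0$ with the following property. Let $r,T_1>0$, and let $u_1=u_1(t)\in C^\infty(\R)$ be supported in $[0,T_1]$. Suppose that, for every $y_0\in C_0^{3+\alpha}(\Omega)$ of norm at most $r$, the state of $(u_1,0,0)$ satisfies $\|y(T_1)\|\le M$. Then $\delta(T)\ge r$ for all $T\ge T_1+T_M$.
\end{proposition}

\begin{proof}
Put $T'=T-1$ and $Q'=\Omega\times(0,T')$. By Lemma \ref{cool}(c), we can choose $T_M>1$ so that these states satisfy $|y(T')|_{C^2(\overline\Omega)}\le\frac12e^{-C_1}$.

Let $\mathcal G$ be the set of $g\in C^{\alpha,\frac\alpha2}(\overline{Q'})$ that vanish on the lateral boundary and have norm at most $\epsilon\le1$. Let $y^g$ solve \eqref{eqh} in $Q'$ with $h=\xi_0u_1+g$ and initial value $y_0$. These solutions are bounded in $C^{2+\alpha,1+\frac\alpha2}(\overline{Q'})$, and $|y^g-y^{\tilde g}|_{L^2(Q')}\le C|g-\tilde g|_{L^2(Q')}$. By interpolation, $g\mapsto y^g\in C^{2,1}(\overline{Q'})$ has a modulus of continuity independent of $y_0$. We can therefore fix $\epsilon$ so that $|y^g(T')|_{C^2(\overline\Omega)}\le e^{-C_1}$ for all $g$ and $y_0$.

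Let $|\kappa|\le\kappa_0$, and apply Proposition \ref{local} on $(T',T)$ with initial value $y^g(T')$. Extend the resulting $p$ to $Q'$ by solving the second equation of \eqref{opt} backward with $y=y^g$. In nondivergence form, this equation has uniformly H\"older principal coefficients and bounded lower-order ones. Hence $p\in W$ depends continuously on $g$, and $|p|_W\le M'$ with $M'$ independent of $g$, $y_0$ and $\kappa$.

For large $\mu_1,\mu_2$, the map $g\mapsto\kappa p|_{Q'}$ is thus a continuous compact map of $\mathcal G$ into itself. It has a fixed point by Schauder's theorem. Joining the two time intervals gives a solution of \eqref{opt} with $y(T)=0$. The joined leader control belongs to $W$, because both pieces vanish at $T'$. With this control, the states of all pairs in $(B_{\rho_1})^2$ are bounded in $C^{2+\alpha,1+\frac\alpha2}(\overline Q)$, independently of $y_0$ and $\kappa$. Lemma \ref{nash} now applies, with $\mu_0$ independent of $y_0$.
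\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem \ref{th1}}

\step1 Let $T\le1$, let $\mu_1,\mu_2$ be large, and let $y_0\in C_0^{3+\alpha}(\Omega)$ have norm at most $e^{-C/T}$. If $C$ is large, Proposition \ref{local} gives a solution of \eqref{opt} with $y(T)=0$, $u\in B_{\rho_1}$, $|p|_W\le1$ and $(y,\nabla y)\in\mathcal B$. By the choice of $\rho_1$, Lemma \ref{nash} applies with $\mathcal K=\mathcal B$. This proves (1).

\step2 Assume (H1) and \eqref{KO}. Let $l$ be the maximum of $x_n$ on the supports of $\xi_0,\xi_1,\xi_2$. Then $l<\sup_\Omega x_n$, the function
\begin{equation}\label{cap}
d(x)=(x_n-l)^+
\end{equation}
is admissible, and no control acts in $\Omega_0$. Fix $\sigma>0$ and a ball $B=B(x_0,\varrho)\Subset\Omega_{4\sigma}$. By Proposition \ref{gauss}, every state with $y_0\le0$ and $T\le1$ satisfies
\[
y<\epsilon:=2C_\sigma e^{-\sigma^2/(8\Lambda T)}\quad\text{in }\overline B\times[0,T].
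\]

Put $\psi=(\varrho^2-|x-x_0|^2)^+$ and $\phi=\psi^5\in C_0^4(\Omega)$. If $A_\zeta$ and $A_s$ are evaluated at any point of $\mathcal B$, then in $B$
\begin{equation}\label{bump}
\tr(A_\zeta D^2\phi)+A_s\cdot\nabla\phi\ge\psi^3(40\rho_0\varrho^2-C\psi)\ge-M\phi
\end{equation}
for a constant $M>0$. Set
\[
r=2\epsilon e^M\varrho^{-10},\qquad y_0=-r\phi,\qquad z=\epsilon(1+t)-re^{-Mt}\phi.
\]
For small $T$, $(z,\nabla z)$ takes values in $\mathcal B$.

Let $y$ be any state starting from $y_0$. Then $y<z$ at $t=0$ and on $\partial B\times[0,T]$. Suppose that $y$ touches $z$ in $B\times(0,T]$. At a first point of contact, $(y,\nabla y)=(z,\nabla z)\in\mathcal B$, $D^2y\le D^2z$ and $y_t\ge z_t$. By \eqref{bump},
\[
z_t\le y_t=\tr(A_\zeta D^2y)+A_s\cdot\nabla y\le\tr(A_\zeta D^2z)+A_s\cdot\nabla z\le Mre^{-Mt}\phi=z_t-\epsilon,
\]
which is impossible. Hence $y(x_0,T)<z(x_0,T)\le0$. Finally, $|y_0|_{C^{3+\alpha}(\overline\Omega)}\le C\epsilon\le e^{-c/T}$ for small $T$, with $c=\sigma^2/(16\Lambda)$. This proves (2).\qed

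\subsection{Proof of Theorem \ref{th2}}

\step1 We begin with the negative statements in (2). Assume \eqref{KO}. Let $d$ be admissible with $\Omega_0\ne\emptyset$, and let $\lambda>\lambda_1(\Omega_0)$. Choose a smooth domain $V\Subset\Omega_0$ with $\lambda_1(V)<\lambda$, and let $\phi>0$ be its first eigenfunction. Fix a nonzero $\phi_0\in C_0^\infty(V)$ with $\phi_0\ge0$.

Suppose that $y$ solves \eqref{eqh} with $h\le2$ in $\Omega_0\times(0,T)$, that $y(0)=-r\phi_0$ with $r>0$, and that $y(T)=0$. We claim that
\begin{equation}\label{upper}
r\le C(1+T)e^{\lambda T},
\end{equation}
with $C$ independent of $h$, $r$ and $T$.

Choose $\Psi\in C^\infty(\R)$ with $0\le\Psi'\le1$, $\Psi(s)=s-\frac12$ for $s\le0$, and $\Psi(s)=0$ for $s\ge1$. Since $a=I$ where $y\le1$, the function $Z=\Psi(y)\le0$ satisfies
\[
Z_t-\Delta Z=\Psi'(y)h-\Psi''(y)|\nabla y|^2\le2+C|\nabla y^+|^2\quad\text{in }V\times(0,T).
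\]
The outward normal derivative of $\phi$ is nonpositive, so $\int_V\phi\Delta Z\,dx\le-\lambda_1(V)\int_VZ\phi\,dx$. Thus $m(t)=-\int_VZ\phi\,dx\ge0$ obeys
\[
m'+\lambda m\ge-C\Big(1+\int_V|\nabla y^+|^2dx\Big).
\]
By Proposition \ref{univ}, $m(0)\le e^{\lambda T}(m(T)+CT)$. Since $m(0)\ge r\int_V\phi_0\phi\,dx$ and $m(T)=\frac12\int_V\phi\,dx$, this proves \eqref{upper}.

With $d$ from \eqref{cap}, the estimate \eqref{upper} holds for arbitrary controls. This gives the first assertion of (2). Next take $d(x)=\operatorname{dist}((x_2,\dots,x_n),G)$, which is admissible by (H2). Then $\Omega_0=U$, and $h\le2$ there whenever $|v_1|,|v_2|\le1$. Letting $\lambda\downarrow\lambda_1(U)$, we obtain $\limsup_{T\to\infty}T^{-1}\log\delta(T)\le\lambda_1(U)$.

\step2 We turn to the lower bound in (2). Condition \eqref{KO} implies that
\begin{equation}\label{tstar}
t_*:=\frac1{c_1}\int_1^\infty\frac{ds}{sK(s)}<\infty.
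\end{equation}
Let $\lambda_S$ be the infimum of $\|\nabla z\|^2$ over all $z\in H_0^1(\Omega)$ with $\|z\|=1$ and $z=0$ a.e.\ in $S$. Clearly $\lambda_1(\Omega)\le\lambda_S\le\lambda_1(U)$. Fix $\lambda\in(0,\lambda_S)$. By Rellich's theorem there is $M_\lambda$ such that
\[
\lambda\|z\|^2\le\|\nabla z\|^2+M_\lambda\int_Sz^2dx\quad\text{for all }z\in H_0^1(\Omega).
\]

Let $r>1$ and $T_2=\lambda^{-1}\log r$. On $(0,T_2)$ use the control $N\vartheta$ of Proposition \ref{heat}, with $v_1=v_2=0$ and $|y_0|\le r$. Since $h\ge0$, and $a=I$ where $y<0$,
\[
\frac d{dt}\|y^-\|^2\le-2\|\nabla y^-\|^2\le-2\lambda\|y^-\|^2+2M_\lambda r^2\,|S\cap\{y(t)\le0\}|.
\]
By Proposition \ref{heat}(b), we can choose $N$, independently of $y_0$, so that $\|y^-(T_2)\|^2\le|\Omega|+1$. Then switch the control off for the time $t_*$. The norm $\|y^-\|$ does not increase, and $\|y^+(T_2+t_*)\|\le1/c_1$ by Lemma \ref{cool}(a).

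Proposition \ref{glue} now gives $\delta(T)\ge r$ for $T\ge\lambda^{-1}\log r+C$, with $C$ independent of $r$. Therefore $\liminf_{T\to\infty}T^{-1}\log\delta(T)\ge\lambda_S$.

\step3 Suppose that the additional geometric hypotheses of (2) hold. Then $S=\Omega\cap(\R\times G)$. Let $z\in H_0^1(\Omega)$ vanish a.e.\ in $S$. Its extension by zero vanishes a.e.\ in $\R\times\overline G$. Let $d$ be the distance function of Step 1. Hardy's inequality outside the Lipschitz set $G$ gives $z/d\in L^2(U)$. Hence the functions $z\min\{1,(kd-1)^+\}$, which belong to $H_0^1(U)$, converge to $z$ in $H^1$ as $k\to\infty$. It follows that $\lambda_S=\lambda_1(U)$, and (2) is proved.

\step4 Suppose that \eqref{KO} fails and \eqref{tstar} holds. Let $r\ge1$ and $|y_0|\le r$, and use the control $N\vartheta$ on $(0,1)$ with $v_1=v_2=0$. Since $\|y^-\|$ is nonincreasing,
\begin{equation}\label{neg}
\|y^-(1)\|^2\le r^2\,|\{(x,t)\in\Omega\times(0,1):y\le0\}|.
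\end{equation}
By Proposition \ref{heat}(a), this is at most $1$ for large $N$, uniformly in $y_0$. By Lemma \ref{cool}(a), $\|y(1+t_*)\|\le1+1/c_1$. Neither this time nor this bound depends on $r$. Proposition \ref{glue} therefore gives $\delta(T)=\infty$ for all large $T$.

\step5 Finally, suppose that $\int_1^\infty ds/(sK(s))=\infty$. For $r\ge1$ define $N=N(r)$ by $\int_r^Nds/(sK(s))=c_1/2$. Then
\[
\int_r^N\frac{ds}{s\sqrt{K(s)}}\ge\frac{c_1}2\sqrt{K(r)}\longrightarrow\infty\quad\text{as }r\to\infty.
\]
Consider any solution with $|y(0)|\le r$, driven by $N\vartheta$ on $(0,1)$ and uncontrolled on $(1,3)$. By \eqref{neg} and Proposition \ref{heat}(a), $\|y^-(2)\|\le\|y^-(1)\|=o(r)$. For fixed $\epsilon\in(0,1)$ and large $r$,
\[
\int_{\epsilon r}^N\frac{ds}{sK(s)}\le\frac{\log(1/\epsilon)}{K(\epsilon r)}+\frac{c_1}2\le c_1.
\]
Lemma \ref{cool}(a) then gives $\|y^+(2)\|\le\epsilon r/c_1$. By Lemma \ref{cool}(b), $|y(3)|_{L^\infty(\Omega)}=o(r)$, uniformly over these solutions.

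Hence, for each $\lambda>0$, there is $r_\lambda\ge1$ such that this cycle of length $3$ improves any bound $r\ge r_\lambda$ on $|y|$ to $e^{-3\lambda}r$. Repeating the cycle, we reach $|y|\le r_\lambda$ within the time $\lambda^{-1}\log r+3$. The control used is a smooth function of $t$ that depends only on $r$ and $\lambda$. By Proposition \ref{glue}, $\delta(T)\ge e^{\lambda(T-C_\lambda)}$ for large $T$. Since $\lambda$ is arbitrary, (1) follows.\qed

\begin{thebibliography}{99}

\bibitem{AT} S. Ani\c ta and D. Tataru, Null controllability for the dissipative semilinear heat equation, Appl. Math. Optim., 46 (2002), 97--105.

\bibitem{AS} S. Antontsev and S. Shmarev, Localization of solutions of anisotropic parabolic equations, Nonlinear Anal., 71 (2009), e725--e737.

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, ESAIM Control Optim. Calc. Var., 21 (2015), 835--856.

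\bibitem{Ba} V. Barbu, Controllability of parabolic and Navier--Stokes equations, Sci. Math. Jpn., 56 (2002), 143--211.

\bibitem{Be} M. Beceanu, Local exact controllability of the diffusion equation in one dimension, Abstr. Appl. Anal., 2003 (2003), 793--811.

\bibitem{Br} S. I. Braginskii, Transport processes in a plasma, Rev. Plasma Phys., 1 (1965), 205--311.

\bibitem{CEM} S.-E. Chorfi, F. Et-tahri and L. Maniar, Null controllability of the semilinear heat equation at the critical logarithmic growth, arXiv:2612.49259.

\bibitem{CL} N. C\^indea and G. Lacour, Null controllability of quasilinear parabolic equations with gradient dependent coefficients, arXiv:2304.08022.

\bibitem{Da} E. B. Davies, Explicit constants for Gaussian upper bounds on heat kernels, Amer. J. Math., 109 (1987), 319--333.

\bibitem{DR} J. I. D\'iaz and A. M. Ramos, Some results about the approximate controllability property for quasilinear diffusion equations, C. R. Acad. Sci. Paris S\'er. I Math., 324 (1997), 1243--1248.

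\bibitem{DLZ} Y. Dong, X. Liu and X. Zhang, A class of multi-objective control problems for quasi-linear parabolic equations, arXiv preprint, October 2024.

\bibitem{FG06} E. Fern\'andez-Cara and S. Guerrero, Global Carleman inequalities for parabolic systems and applications to controllability, SIAM J. Control Optim., 45 (2006), 1395--1446.

\bibitem{FG07} E. Fern\'andez-Cara and S. Guerrero, Null controllability of the Burgers system with distributed controls, Systems Control Lett., 56 (2007), 366--372.

\bibitem{FLTM} E. Fern\'andez-Cara, J. L\'imaco, Y. Thamsten and D. Menezes, Local null controllability of a quasi-linear system and related numerical experiments, arXiv:2608.19023.

\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate controllability for weakly blowing up semilinear heat equations, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 17 (2000), 583--616.

\bibitem{FI} A. V. Fursikov and O. Yu. Imanuvilov, Controllability of Evolution Equations, Lecture Notes Series 34, Seoul National University, 1996.

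\bibitem{Ke} J. B. Keller, On solutions of $\Delta u=f(u)$, Comm. Pure Appl. Math., 10 (1957), 503--510.

\bibitem{KLZ} M. Kumar, X. Liu and X. Zhang, Quantitative linear approximation for controllability of quasi-linear parabolic equations, arXiv:2609.04969.

\bibitem{LSU} O. A. Lady\v zenskaja, V. A. Solonnikov and N. N. Ural'ceva, Linear and Quasi-linear Equations of Parabolic Type, American Mathematical Society, 1968.

\bibitem{LB} K. Le Balc'h, Global null-controllability and nonnegative-controllability of slightly superlinear heat equations, J. Math. Pures Appl., 135 (2020), 103--139.

\bibitem{LZ} X. Liu and X. Zhang, Local controllability of multidimensional quasi-linear parabolic equations, SIAM J. Control Optim., 50 (2012), 2046--2064.

\bibitem{Mo} J. Moser, A Harnack inequality for parabolic differential equations, Comm. Pure Appl. Math., 17 (1964), 101--134.

\bibitem{Na} J. Nash, Continuity of solutions of parabolic and elliptic equations, Amer. J. Math., 80 (1958), 931--954.

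\bibitem{NL} M. R. Nu\~nez-Ch\'avez and J. L\'imaco, Hierarchic controllability for a nonlinear parabolic equation in one dimension, arXiv:1912.00248.

\bibitem{Os} R. Osserman, On the inequality $\Delta u\ge f(u)$, Pacific J. Math., 7 (1957), 1641--1647.

\end{thebibliography}

\end{document}
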